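# A structured trust region algorithm with convergence rates adapted to each element of a partially separable function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured trust region algorithms minimize a sum of $p$ element functions with one radius per element. For unconstrained problems whose range spaces are coordinate subspaces, Shahabuddin proposed a radius update that asks nothing of the step beyond sufficient decrease. We give such an update for arbitrary range spaces. Suppose that the objective is bounded below on a closed convex set, the elemental gradients are Lipschitz continuous, and the running bounds $\beta_k$ on the model curvature satisfy $\sum 1/\beta_k=\infty$. Then the whole sequence of projected gradients tends to zero. An example shows that the corresponding claim for the earlier algorithm is false.

For unconstrained problems with exact, Lipschitz continuous elemental Hessians, every limit point is second order critical. With an added gradient test and a residual condition on the step, $O(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ successful iterations reduce the gradient to $\epsilon_1$ and the negative curvature to $\epsilon_2$. Both are measured through the norm defined by the individual Lipschitz constants, for which the algorithm is given only underestimates. The constant in this bound is the initial optimality gap times a number that depends only on the algorithm's parameters. The bound on unsuccessful iterations has one further logarithmic term per element. An admissible step is obtained from one convex program.

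**Key words.** trust region algorithm, partial separability, global convergence, evaluation complexity, second order criticality, semidefinite relaxation

## 1. Introduction.

A function on $\mathbb R^n$ is **partially separable** when it is given as a sum

$$f(x)=\sum_{i=1}^p f_i(x)$$

in which each **element function** $f_i$ depends only on the projection $P_ix$ of $x$ onto a subspace $R_i$, its **range space**. A quadratic model may fit some elements far better than others, and a spherical trust region has to accommodate the worst of them.

Conn, Gould, Sartenaer and Toint [4] therefore gave each element its own radius; see also [5, §10.2]. The resulting region can be thin in the directions that matter, and their proof that the whole sequence becomes critical places extra conditions on the step. Shahabuddin [15] avoided these conditions by enlarging the radii according to the new gradient. The main theorem of [15] states that the gradients tend to zero if bounds $\beta_k$ on the model curvature satisfy $\sum 1/\beta_k=\infty$. A variant with exact Hessians is stated to have only second order critical limit points. These results concern unconstrained problems and coordinate subspaces, and they give no rate.

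We attach a weight to each element and derive the radii from the weights and the current model. Each element is allowed a model error proportional to its weighted share of the step, in place of the equal share $1/p$ used in [15]. For arbitrary range spaces and an objective that is bounded below, we prove the following.

1. With Lipschitz gradients and convex constraints, the projected gradients tend to zero under the condition $\sum 1/\beta_k=\infty$ (Theorem 3.3). Only sufficient decrease is required of the step. The algorithm of [15] does not have this property when $\beta_k$ is unbounded (Proposition 3.5).

2. Without constraints, and with exact Hessians $\nabla^2f_i$ having Lipschitz constants $H_i$, all limit points are second order critical (Theorem 4.4). Again, sufficient decrease is the only condition on the step.

3. In the same setting, a gradient test and a residual condition give the bound $O(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ on successful iterations, with criticality measured through the unknown norm $(\sum_iH_i\|P_is\|^3)^{1/3}$ (Theorem 4.7). Provided that the starting weights do not exceed the $H_i$, the constant does not depend on $p$, $n$, the $R_i$ or the $H_i$.

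Proposition 4.9 shows the gain from structure. It gives a problem on which every spherical trust region method with exact Hessians and exact steps needs $p/2$ iterations to make progress that ours makes in a number independent of $p$.

The closest complexity results concern regularization methods. Chen, Toint and Wang [3] use one adaptive weight per element, an idea that we borrow, and Chen and Toint [2] extend their method to higher order criticality. The exponents $3/2$ and $3$, which go back to Nesterov and Polyak [11], are thus not new. However, the analysis in [3] passes through the largest elemental Lipschitz constant and through norm equivalence constants that involve $p$. Gratton and Toint [7] avoid norm equivalence for one norm fixed in advance, and our residual condition is modeled on theirs. They use Euclidean curvature in [7] because curvature in a general norm is hard to compute. The blockwise method of [12] needs $O(\sqrt B\,\epsilon^{-3/2})$ sweeps over $B$ disjoint blocks, for $\epsilon$ above a threshold set by the coupling. Coordinatewise step sizes for strongly convex functions are learned in [9], with a loss that grows with $n$. What is new in item 3 is that the norm is learned with only a constant loss in the leading term, and that the gradient and curvature in this norm are both controlled by a convex computation.

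Radii tied to the gradient norm appear in Fan and Yuan [6]. Our treatment of the growth condition follows Powell [13]; for a recent account of the resulting lower limit theorems, see [14]. The rounding in Lemma 4.3 adapts a technique from quadratic maximization over intersections of ellipsoids [10] and over $\ell_q$ balls [8].

Section 2 states the algorithm. Sections 3 and 4 contain the first and second order theory.

## 2. The weighted algorithm.

We consider

$$(P)\qquad \min_{x\in X} f(x),$$

where $X\subseteq\mathbb R^n$ is closed and convex, and a point $x_0\in X$ is given. Unmarked norms are Euclidean, and inequalities between vectors hold componentwise. The next two assumptions are in force throughout.

**Assumption 2.1.** *The gap $F:=f(x_0)-\inf_X f$ is finite.*

**Assumption 2.2.** *Each $f_i$ is continuously differentiable and satisfies $f_i(x)=f_i(P_ix)$, where $P_i$ is the orthogonal projection onto a subspace $R_i$. These subspaces span $\mathbb R^n$.*

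The spanning condition can always be met by adding a zero element. It gives a number $\ell>0$ such that

$$\ell\|s\|^2\le\sum_i\|P_is\|^2\le p\|s\|^2 .\tag{2.1}$$

At the iterate $x_k$ we write $g_k=\nabla f(x_k)$. The **elemental models** and the **overall model** are

$$m_{i,k}(s)=\nabla f_i(x_k)^Ts+\tfrac12s^TB_{i,k}s,\qquad m_k(s)=\sum_i m_{i,k}(s)=g_k^Ts+\tfrac12 s^TB_ks,$$

where $B_{i,k}=P_iB_{i,k}P_i$ is symmetric. For a step $s_k$, put $\delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k)$ and $\delta m_{i,k}=-m_{i,k}(s_k)$. Their sums over $i$ are $\delta f_k$ and $\delta m_k$.

The algorithm has parameters $0<\mu<1$, $0<\kappa\le1$, $\Gamma>6$ and $\rho\ge0$. We set

$$A:=\frac{\Gamma}{\kappa(1-\mu)} .$$

**The trust region structure.** We use an exponent $r$, equal to $2$ in Section 3 and to $3$ in Section 4. A vector $w$ of $p$ positive weights defines a norm and its dual:

$$\|s\|_w=\Big(\sum_iw_i\|P_is\|^r\Big)^{1/r},\qquad \|g\|_w^*=\max_{\|u\|_w\le1}g^Tu .$$

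Given weights $w_k$, a **reference step** is a vector $d_k$ with $x_k+d_k\in X$ and

$$D_k:=-m_k(d_k)\ \ge\ \tfrac16\|d_k\|_{w_k}^r .\tag{2.2}$$

It plays the part of the Cauchy step. The radii may be any numbers such that

$$\Delta_{i,k}\ge\|P_id_k\|\quad\text{for all } i,\qquad \sum_iw_{i,k}\Delta_{i,k}^r\le\Gamma D_k .\tag{2.3}$$

By (2.2), one such choice is

$$\Delta_{i,k}^r=\|P_id_k\|^r+\frac{(\Gamma-6)D_k}{p\,w_{i,k}} .\tag{2.4}$$

The subproblem is

$$(SP)\qquad \min m_k(s)\quad\text{subject to}\quad x_k+s\in X,\quad \|P_is\|\le\Delta_{i,k},\ \ i=1,\dots,p .$$

**Sufficient decrease condition.** The step $s_k$ may be any feasible point of $(SP)$ with

$$\delta m_k\ge\kappa D_k .\tag{2.5}$$

Both $d_k$ and every exact solution of $(SP)$ qualify. By (2.3) and (2.5),

$$\|s_k\|_{w_k}^r\le\Gamma D_k\le\Gamma\,\delta m_k/\kappa .\tag{2.6}$$

**Separation criterion.** If $D_k>0$, then $s_k\ne0$, so the following definition makes sense.

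DEFINITION 2.3. *Element $i$ is* **inaccurate** *at iteration $k$ if*

$$\delta m_{i,k}-\delta f_{i,k}>(1-\mu)\,\frac{w_{i,k}\|P_is_k\|^r}{\|s_k\|_{w_k}^r}\,\delta m_k .$$

A failed step always exposes an inaccurate element. Moreover, the weight of such an element is small relative to its own model error, whatever the other elements do.

LEMMA 2.4. *If $\delta f_k<\mu\,\delta m_k$, then some element is inaccurate. If element $i$ is inaccurate and $\delta m_{i,k}-\delta f_{i,k}\le E\|P_is_k\|^r$, then $w_{i,k}<AE$.*

*Proof.* If no element is inaccurate, summing over $i$ gives $\delta m_k-\delta f_k\le(1-\mu)\delta m_k$. This proves the first claim. For the second, Definition 2.3 and (2.6) give $E\|P_is_k\|^r>w_{i,k}\|P_is_k\|^r/A$. The inequality is strict, so $P_is_k\neq0$ and we may divide. □

2.5. **The weighted algorithm.** *Choose positive starting weights $\sigma=(\sigma_i)$ and set $\tilde w_0=\sigma$. Iteration $k$ is as follows.*

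1. *Choose weights $w_k\ge\tilde w_k$ and a reference step $d_k$, as specified in Section 3 or Section 4. Stop if $D_k=0$.*
2. *Choose radii satisfying (2.3), and a feasible point $s_k$ of $(SP)$ satisfying (2.5).*
3. *If $\delta f_k<\mu\,\delta m_k$, let $J_k$ be the set of inaccurate elements. Otherwise let $J_k=\emptyset$.*
4. *If $J_k\ne\emptyset$, the iteration is* unsuccessful. *Set $x_{k+1}=x_k$, and obtain $\tilde w_{k+1}$ from $w_k$ by doubling the weights indexed by $J_k$.*
5. *If $J_k=\emptyset$, the iteration is* successful. *Set $x_{k+1}=x_k+s_k$, and choose $\tilde w_{k+1}$ with $\sigma\le\tilde w_{k+1}\le w_k$ and $\sum_i\log_2(w_{i,k}/\tilde w_{i,k+1})\le\rho$.*

The parameter $\rho$ limits how fast the weights may be relaxed. Let $\mathcal S$ be the set of successful iterations. Among the first $N$ iterations, let $S_N$ be the number of successful ones and $U_N$ the number of unsuccessful ones.

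LEMMA 2.6. *The algorithm satisfies*

$$\sum_{k\in\mathcal S}D_k\le\frac F{\mu\kappa},\qquad U_N\le\sum_{k<N}|J_k|\le\rho S_N+\sum_i\log_2\frac{\tilde w_{i,N}}{\sigma_i}.$$

*Proof.* For $k\in\mathcal S$, Lemma 2.4 and (2.5) give $\delta f_k\ge\mu\kappa D_k$. Summing gives the first bound. For the second, consider the sum of the base 2 logarithms of the weights. Step 1 does not lower it, step 4 raises it by $|J_k|\ge1$, and step 5 lowers it by at most $\rho$. □

## 3. First order convergence.

In this section $r=2$.

**Assumption 3.1.** *There are constants $L_i\ge\sigma_i$ such that $\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i\|P_i(x-y)\|$ for all $x,y\in X$.*

The algorithm does not use the $L_i$, and the inequality $L_i\ge\sigma_i$ can be arranged by enlarging them. With $\Pi_X$ the projection onto $X$, define

$$\chi(x)=\|\Pi_X(x-\nabla f(x))-x\|,\qquad \Phi_w(x)=\max_{x+d\in X}\Big\{-\nabla f(x)^Td-\tfrac12\|d\|_w^2\Big\}.$$

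Both vanish exactly at the first order critical points of $(P)$. If $X=\mathbb R^n$ and $g=\nabla f(x)$, they equal $\|g\|$ and $\frac12g^T(\sum_iw_iP_i)^{-1}g$. Replacing a maximizer $d$ by $d/t$ shows that

$$w\le tw',\ \ t\ge1\quad\Longrightarrow\quad\Phi_w\ge\Phi_{w'}/t .\tag{3.1}$$

**The choice of weights and reference step.** Fix $K\in[1,\infty]$. Step 1 takes curvature bounds $b_{i,k}\ge0$ and sets

$$\omega_k=\max_j\max(\tilde w_{j,k},b_{j,k}),\qquad w_{i,k}=\max(\tilde w_{i,k},\,\omega_k/K).\tag{3.2}$$

It then takes any reference step with

$$D_k\ge\Phi_{w_k+b_k}(x_k).\tag{3.3}$$

Let $s_k^C$ attain the maximum that defines $\Phi_{w_k+b_k}(x_k)$. The curvature bounds must satisfy

$$|v^TB_{i,k}v|\le b_{i,k}\|P_iv\|^2\qquad\text{for } v=s_k^C \text{ and } v=s_k .\tag{3.4}$$

Then $-m_k(s_k^C)\ge\Phi_{w_k+b_k}(x_k)+\frac12\|s_k^C\|_{w_k}^2$, so $d_k=s_k^C$ satisfies (2.2) and (3.3).

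The choice $b_{i,k}=\|B_{i,k}\|$ satisfies (3.4) for every step. Alternatively, one can start from positive guesses, double those that violate (3.4), and recompute the two vectors. This ends after finitely many passes and uses only Rayleigh quotients.

Put

$$\beta_{i,k}=\max_{q\le k}b_{i,q},\qquad \beta_k=1+\max_i\beta_{i,k},\qquad \hat L_{i,k}=\max\Big(L_i+\beta_{i,k},\ \frac1K\max_j(L_j+\beta_{j,k})\Big).$$

Our $\beta_k$ differs from that of [15] in that it bounds quotients relative to $\|P_iv\|^2$, and does so along $s_k^C$ as well as $s_k$. The condition $\sum1/\beta_k=\infty$ allows the model Hessians to grow linearly in $k$.

LEMMA 3.2. *Under Assumption 3.1, for every $k$,*

$$w_k\le A\hat L_k,\qquad \tilde w_{k+1}\le A\hat L_k,\qquad D_k\ge\Phi_{\hat L_k}(x_k)/(A+1).$$

*Proof.* Suppose that $\tilde w_k\le A\hat L_k$, which holds for $k=0$. Then $\omega_k\le A\max_j(L_j+\beta_{j,k})$, and (3.2) gives $w_k\le A\hat L_k$.

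The gradient of $f_i$ lies in $R_i$, so Assumption 3.1 and (3.4) give

$$\delta m_{i,k}-\delta f_{i,k}=f_i(x_k+s_k)-f_i(x_k)-m_{i,k}(s_k)\le\tfrac12(L_i+b_{i,k})\|P_is_k\|^2 .$$

By Lemma 2.4, a weight is doubled only if it is below $A(L_i+b_{i,k})/2$. Hence $\tilde w_{k+1}\le A\hat L_k\le A\hat L_{k+1}$, which completes the induction. Finally, $w_k+b_k\le(A+1)\hat L_k$, so the last claim follows from (3.1) and (3.3). □

THEOREM 3.3. *Let Assumption 3.1 hold. Suppose either that $K<\infty$ and $\sum_k1/\beta_k=\infty$, or that $\{\beta_k\}$ is bounded. Then Algorithm 2.5 stops at a first order critical point, or*

$$\lim_{k\to\infty}\chi(x_k)=0 .$$

*Proof.* Write $\chi_k=\chi(x_k)$. In this proof, $C$ denotes positive constants that do not depend on $k$.

Let $u=\Pi_X(x_k-g_k)-x_k$. The projection inequality gives $-g_k^Tu\ge\|u\|^2=\chi_k^2$. Let $W=p\max(1,2\omega_k)$, so that $\|d\|_{w_k+b_k}^2\le W\|d\|^2$ by (2.1). The point $x_k+u/W$ is feasible, so (3.3) gives $D_k\ge\chi_k^2/(2W)$. Using also the bound on $\omega_k$ from the proof of Lemma 3.2, we obtain

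$$\chi_k^2\le C\omega_kD_k,\qquad \min_i\sigma_i\le\omega_k\le C\beta_k .\tag{3.5}$$

In particular, $\chi_k=0$ if the algorithm stops. Suppose from now on that it does not.

We first show that $\sum_{k\in\mathcal S}1/\beta_k=\infty$. Fix $N$ and $t\in(0,1)$. The indices $k<N$ with $1/\beta_k>t$ form an initial segment. By Lemmas 2.6 and 3.2, the number of unsuccessful iterations in this segment is at most $\rho$ times the number of successful ones, plus $p\log_2(C/t)$. Integrating over $t\in(0,1)$ gives

$$\sum_{k<N,\ k\notin\mathcal S}\frac1{\beta_k}\ \le\ \rho\sum_{k<N,\ k\in\mathcal S}\frac1{\beta_k}+C,$$

with $C$ independent of $N$. Under either hypothesis $\sum_k1/\beta_k=\infty$, so the sum over $\mathcal S$ diverges.

By (3.5) and Lemma 2.6, $\sum_{k\in\mathcal S}\chi_k^2/\beta_k<\infty$. Hence $\liminf\chi_k=0$. If $\{\beta_k\}$ is bounded, then $\chi_k\to0$ along $\mathcal S$. This settles the bounded case, since every iterate is the starting point of a successful iteration.

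Now let $K<\infty$. By (2.1), (2.6) and (3.2),

$$\ell\,\omega_k\|s_k\|^2/K\le\Gamma D_k .$$

Together with (3.5), this gives $\|s_k\|^2\le CD_k$ and $\chi_k\|s_k\|\le CD_k$; the factor $\omega_k$ cancels in the product. The function $\chi$ is Lipschitz continuous on $X$, so for $k\in\mathcal S$,

$$\chi_{k+1}^2\le(\chi_k+C\|s_k\|)^2\le\chi_k^2+C'\big(f(x_k)-f(x_{k+1})\big)$$

for a constant $C'$. Thus $\chi_k^2+C'f(x_k)$ is nonincreasing and bounded below. Since $f(x_k)$ converges, so does $\chi_k$, and its limit must be zero. □

With bounded models we also have a rate.

COROLLARY 3.4. *Let Assumption 3.1 hold, and suppose that $b_{i,k}\le b_i$ for all $k$. Put $\hat L_i=\max(L_i+b_i,\ K^{-1}\max_j(L_j+b_j))$. Then*

$$\sum_{k\in\mathcal S}\Phi_{\hat L}(x_k)\le\frac{(A+1)F}{\mu\kappa},\qquad U_N\le\rho S_N+\sum_i\log_2\frac{A\hat L_i}{\sigma_i}.$$

*Proof.* Since $\hat L_k\le\hat L$, this follows from Lemmas 2.6 and 3.2. □

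**The gradient-dependent algorithm.** Theorem 3.4 of [15] asserts that $\|g_k\|\to0$ for Algorithm 2.17 of that report. Its proof applies the condition $\sum1/\beta_k=\infty$ to a subsequence. This is valid for bounded $\beta_k$, but in general the assertion fails.

We need the following facts about that algorithm. Its trust region is a box, with starting radii at least $\|g_0\|$. When $\delta f_k=\delta m_k$, it accepts the step and reduces no radius. Its decrease condition is

$$\delta m_k\ge\kappa\max_j|g_k^j|\min\big(|g_k^j|/\beta_k,\ \Delta_k^j\big),\tag{3.6}$$

where $j$ indexes coordinates. Here $\beta_k$ is one plus the largest absolute Rayleigh quotient of the overall and elemental models along the steps so far.

PROPOSITION 3.5. *There is a smooth bounded function on $\mathbb R^2$, with bounded Hessian, on which Algorithm 2.17 of [15] has a run with the following properties. The model Hessians are $O(k)$, so that $\sum1/\beta_k=\infty$. Every step solves the subproblem exactly, satisfies (3.6) with $\kappa=\frac12$, and is accepted. Yet $\limsup\|g_k\|\ge1$.*

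*Proof.* Let $e_k=1$ if $k\in\{1,2,4,8,\dots\}$, and $e_k=0$ otherwise. Prescribe

$$g_k=-(e_k,\,2^{-k}),\qquad B_k=\operatorname{diag}(k+1,\,2^{-k}),\qquad s_k=-B_k^{-1}g_k=\Big(\frac{e_k}{k+1},\,1\Big).$$

Then $\delta m_k=\frac12\big(e_k/(k+1)+2^{-k}\big)$ is summable. Put $x_k=\sum_{q<k}s_q$ and $\phi_k=-\sum_{q<k}\delta m_q$. Let $\eta$ be a smooth function that equals $1$ near the origin and is supported in the open ball of radius $\frac12$. Define

$$f(x)=\sum_k\eta(x-x_k)\big(\phi_k+g_k^T(x-x_k)\big).$$

The supports are disjoint, and $\phi_k$ and $g_k$ are bounded. So $f$ and its Hessian are bounded, $f(x_k)=\phi_k$, and $\nabla f(x_k)=g_k$.

Take $f_1=f_2=f/2$, both with range space $\mathbb R^2$. Give them the model Hessians $B_k/2\pm(k+1)I$ and the starting radius $1=\|g_0\|$. Then $k+2\le\beta_k\le1+\frac32(k+1)$ for $k\ge1$. Hence $\delta m_k\ge\frac12|g_k^j|^2/\beta_k$ for both coordinates, and this also holds for $k=0$. This gives (3.6).

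Since $\delta f_k=\delta m_k$, all steps are accepted and the radii stay at least $1$. So $s_k$ is feasible and minimizes the model. Finally, $\|g_k\|\ge1$ whenever $e_k=1$. □

## 4. Second order convergence.

In this section $r=3$ and $X=\mathbb R^n$. We replace Assumption 3.1 by the following one. The Hessians need not be bounded.

**Assumption 4.1.** *Each $f_i$ is twice continuously differentiable, and $B_{i,k}=\nabla^2f_i(x_k)$. There are constants $H_i\ge\sigma_i$ such that $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le H_i\|P_i(x-y)\|$ for all $x,y$.*

Again, the algorithm does not use these constants. Taylor's theorem on $R_i$ gives

$$|\delta m_{i,k}-\delta f_{i,k}|\le\frac{H_i}6\|P_is_k\|^3,\qquad \|\nabla f_i(x_k+s_k)-\nabla m_{i,k}(s_k)\|\le\frac{H_i}2\|P_is_k\|^2 .\tag{4.1}$$

Define

$$\Psi_w(x)=\max_d\Big\{-\nabla f(x)^Td-\tfrac12d^T\nabla^2f(x)d-\tfrac13\|d\|_w^3\Big\},\qquad \lambda_w(x)=\max_{\|v\|_w\le1}\big(-v^T\nabla^2f(x)v\big).$$

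Both are nonnegative, and $\lambda_w$ measures negative curvature in the weighted norm.

LEMMA 4.2. *(a) If $w\le tw'$ with $t\ge1$, then $\Psi_w\ge\Psi_{w'}/t^2$.*

*(b) $\Psi_w\ge\lambda_w^3/6$.*

*(c) If $\Psi_w(x)=0$, then $x$ is second order critical, that is, $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$.*

*Proof.* (a) Let $d$ attain $\Psi_{w'}(x)$. Comparison with $-d$ shows that $\nabla f(x)^Td\le0$. On replacing $(d,w')$ by $(d/t,w)$, each of the three terms is at least $t^{-2}$ times its former value.

(b) Let $v$ attain $\lambda=\lambda_w(x)$, with its sign chosen so that $\nabla f(x)^Tv\le0$. Then $d=\lambda v$ gives a value of at least $\lambda^3/2-\lambda^3/3$.

(c) A nonzero gradient gives a positive value at $d=-t\nabla f(x)$ for small $t>0$. The rest follows from (b). □

**The choice of weights and reference step.** Step 1 now sets $w_k=\tilde w_k$ and takes any reference step with

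$$D_k\ge\tfrac12\Psi_{w_k}(x_k).\tag{4.2}$$

Both $\Psi_w$ and $(SP)$ involve nonconvex optimization. The next lemma shows that neither problem has to be solved.

LEMMA 4.3. *Let $g=\nabla f(x)$, $B=\nabla^2f(x)$ and $m(d)=g^Td+\frac12d^TBd$. The convex program*

$$\min_{y,Y}\ \ g^Ty+\tfrac12\operatorname{tr}(BY)+\tfrac13\sum_iw_i(\operatorname{tr}P_iY)^{3/2}\quad\text{subject to}\quad\begin{pmatrix}1&y^T\\ y&Y\end{pmatrix}\succeq0\tag{4.3}$$

*has a solution. From any solution, one matrix factorization and $n$ explicit choices of sign give a vector $d$ such that, with $D=-m(d)$,*

$$D\ge\Psi_w(x)+\tfrac16\|d\|_w^3,\qquad \|\nabla m(d)\|_w^*\le(3D)^{2/3}.$$

*Proof.* The feasible matrices are those of the form $Y=yy^T+VV^T$, where $V$ has columns $v_1,\dots,v_n\in\mathbb R^n$. Put

$$\tau_i=\operatorname{tr}P_iY=\|P_iy\|^2+\sum_l\|P_iv_l\|^2,\qquad T=\sum_iw_i\tau_i^{3/2},\qquad M=\sum_iw_i\tau_i^{1/2}P_i .$$

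As a function of $(y,V)$, the objective is continuously differentiable, and it is coercive by (2.1). So it attains its minimum $G$, and a factorization of any solution of (4.3) is a minimizer. Taking $V=0$ shows that $-G\ge\Psi_w(x)$.

Fix a minimizer. Stationarity gives

$$g+(B+M)y=0,\qquad (B+M)V=0,\tag{4.4}$$

and comparison with $(-y,V)$ gives $g^Ty\le0$. Since $\operatorname{tr}(MY)=T$, (4.4) implies $\operatorname{tr}(BY)=-g^Ty-T$. Therefore

$$-G=-\tfrac12g^Ty+T/6\ \ge\ T/6 .\tag{4.5}$$

Let $\xi=y+\sum_l\varepsilon_lv_l$, where the $\varepsilon_l$ are independent uniform signs. Then $\mathbb E\,\xi=y$ and $\mathbb E\,\xi\xi^T=Y$, so

$$\mathbb E\,m(\xi)=G-T/3,\qquad \mathbb E\|P_i\xi\|^2=\tau_i .$$

For fixed $i$, write $z_0=P_iy$, $z_l=P_iv_l$ and $\varepsilon_0=1$. Then $\|P_i\xi\|^2=\tau_i+2\sum_{0\le l<j}\varepsilon_l\varepsilon_jz_l^Tz_j$. The products $\varepsilon_l\varepsilon_j$ are orthonormal and have mean zero, so

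$$\mathbb E\|P_i\xi\|^4=\tau_i^2+4\sum_{0\le l<j}(z_l^Tz_j)^2\le3\tau_i^2 .$$

Define

$$Q(\xi)=\frac12\sum_{i:\,\tau_i>0}w_i\Big(\sqrt{3\tau_i}\,\|P_i\xi\|^2+\frac{\|P_i\xi\|^4}{\sqrt{3\tau_i}}\Big).$$

If $\tau_i=0$, then $P_i\xi=0$. So the arithmetic-geometric mean inequality gives $Q(\xi)\ge\|\xi\|_w^3$. The moment bounds give $\mathbb E\,Q(\xi)\le\sqrt3\,T$. Consequently

$$\mathbb E\big[m(\xi)+\tfrac16Q(\xi)\big]\le G-\tfrac13T+\tfrac{\sqrt3}6T\le G .$$

The bracket is a polynomial of degree at most four in the signs, so its conditional expectations can be computed explicitly. Fix the signs one at a time so that the conditional expectation never increases. The resulting vector $d$ satisfies $D\ge-G+\frac16\|d\|_w^3$, which gives the first claim.

By (4.5) we also have $T+\|d\|_w^3\le6D$, and hence $T\|d\|_w^3\le9D^2$. By (4.4), $\nabla m(d)=-Md$. For every $u$, Hölder's inequality now gives

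$$|u^TMd|\le\sum_iw_i\tau_i^{1/2}\|P_id\|\,\|P_iu\|\le T^{1/3}\|d\|_w\|u\|_w\le(3D)^{2/3}\|u\|_w .\qquad\square$$

The vector $d$ thus satisfies (2.2) and (4.2). For these two conditions alone it suffices to round a feasible point of (4.3) with value at most $G/2$, since the rounding argument does not use stationarity.

THEOREM 4.4. *Under Assumption 4.1, Algorithm 2.5 with the choice (4.2) satisfies*

$$w_k\le AH,\qquad \Psi_H(x_k)\le2A^2D_k,\qquad U_N\le\rho S_N+\sum_i\log_2\frac{AH_i}{\sigma_i}.\tag{4.6}$$

*Either it stops at a second order critical point, or $\Psi_H(x_k)\to0$ and every limit point of $\{x_k\}$ is second order critical. In the latter case, $g_k\to0$ if $\{B_k\}$ is bounded.*

*Proof.* By (4.1) and Lemma 2.4, the weight of element $i$ is doubled only if it is below $AH_i/6$. Since $\sigma\le H$, this gives $w_k\le AH$. The second inequality follows from (4.2) and Lemma 4.2(a), and the third from Lemma 2.6.

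If the algorithm stops, then $\Psi_H(x_k)=0$ and Lemma 4.2(c) applies. Otherwise $\mathcal S$ is infinite, by the third inequality. Lemma 2.6 gives $\sum_{k\in\mathcal S}\Psi_H(x_k)<\infty$. Every iterate starts a successful iteration, so $\Psi_H(x_k)\to0$. The function $\Psi_H$ is a supremum of continuous functions and hence is lower semicontinuous. It therefore vanishes at every limit point.

Finally, a step of length $t>0$ along $-g_k$ shows that

$$\|g_k\|\le\Psi_H(x_k)/t+\tfrac12t\|B_k\|+\tfrac13t^2\sum_iH_i .$$

If $\{B_k\}$ is bounded, let $k\to\infty$ and then $t\to0$. □

Although the radii shrink near a solution, they do not obstruct Newton's method.

THEOREM 4.5. *In the setting of Theorem 4.4, suppose that the algorithm does not stop and has a limit point $x_*$ with $\nabla^2f(x_*)$ positive definite. Then $x_k\to x_*$, and all iterations are eventually successful. With the radii (2.4) and exact solutions of $(SP)$, the convergence is quadratic.*

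*Proof.* By (2.6) and Lemma 2.6, $\sum_{k\in\mathcal S}\|s_k\|_\sigma^3<\infty$, so $x_{k+1}-x_k\to0$. If the sequence did not converge to $x_*$, it would have a limit point in the shell $h\le\|x-x_*\|\le2h$ for every small $h>0$. All these points would be critical, but $x_*$ is an isolated critical point. Hence $x_k\to x_*$.

For large $k$, the matrices $B_k$ are bounded and uniformly positive definite. So $m_k(s_k)<0$ gives $\|s_k\|=O(\|g_k\|)$. Taking $d=-tg_k$ with a small fixed $t$ in the definition of $\Psi_H$, and using (4.6), gives $D_k\ge c\|g_k\|^2$ for some $c>0$. By (4.1), $|\delta f_k-\delta m_k|/\delta m_k=O(\|g_k\|)$. Thus all late iterations are successful.

The radii (2.4) are at least a constant times $\|g_k\|^{2/3}$, while the Newton step has length $O(\|g_k\|)$. So it is eventually the solution of $(SP)$. □

To obtain the rate $\epsilon^{-3/2}$ we must also control the gradient at the new point. We do this with a condition on the model gradient and a second test for each element.

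4.6. **The weighted algorithm with a gradient test.** *Run Algorithm 2.5 with the choice (4.2) and two changes.*

1. *Choose $d_k$ and $s_k$ so that, in addition,*
$$\|\nabla m_k(s_k)\|_{w_k}^*\le(\Gamma D_k)^{2/3}.\tag{4.7}$$
2. *In step 3, if $\delta f_k\ge\mu\,\delta m_k$, let*
$$J_k=\big\{i:\ \|\nabla f_i(x_k+s_k)-\nabla m_{i,k}(s_k)\|>w_{i,k}\|P_is_k\|^2\big\}.$$

Taking $s_k=d_k$ from Lemma 4.3 meets all the requirements. Hessians are evaluated only at $x_0$ and after successful iterations.

THEOREM 4.7. *Let Assumption 4.1 hold, and put $C_0=15A^2/(\mu\kappa)$. The conclusions of Theorem 4.4 hold for Algorithm 4.6, and*

$$\sum_{k\in\mathcal S}\Big[\big(\|g_{k+1}\|_H^*\big)^{3/2}+\lambda_H(x_{k+1})^3\Big]\le C_0F .\tag{4.8}$$

*Consequently, for all $\epsilon_1,\epsilon_2>0$, the algorithm reaches an iterate $x_N$ with $\|g_N\|_H^*\le\epsilon_1$ and $\lambda_H(x_N)\le\epsilon_2$, where*

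$$S_N\le1+C_0F\max\big(\epsilon_1^{-3/2},\,\epsilon_2^{-3}\big),\qquad U_N\le\rho S_N+\sum_i\log_2\frac{AH_i}{\sigma_i}.$$

*Proof.* By (4.1), the new test doubles the weight of element $i$ only if it is below $H_i/2$. So $w_k\le AH$ still holds. Lemma 2.6 and the rest of the proof of Theorem 4.4 are unchanged.

Let $k\in\mathcal S$, and put $h_i=\nabla f_i(x_{k+1})-\nabla m_{i,k}(s_k)\in R_i$. Since $J_k$ is empty, Hölder's inequality gives, for every $u$,

$$\Big|u^T\sum_ih_i\Big|\le\sum_iw_{i,k}\|P_is_k\|^2\|P_iu\|\le\|s_k\|_{w_k}^2\|u\|_{w_k}.$$

Now $g_{k+1}=\nabla m_k(s_k)+\sum_ih_i$. So (2.6) and (4.7) give $\|g_{k+1}\|_{w_k}^*\le2(\Gamma D_k)^{2/3}$. From $w_k\le AH$ we have $\|\cdot\|_H^*\le A^{1/3}\|\cdot\|_{w_k}^*$. Since $\Gamma\le A$,

$$\big(\|g_{k+1}\|_H^*\big)^{3/2}\le2^{3/2}A^{1/2}\Gamma D_k\le3A^2D_k .\tag{4.9}$$

By (4.6), a run of consecutive unsuccessful iterations is finite. So either the algorithm stops at $x_{k+1}$, in which case $\lambda_H(x_{k+1})=0$, or there is a next successful iteration $k'$. In the latter case $x_{k'}=x_{k+1}$, and Lemma 4.2(b) and (4.6) give

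$$\lambda_H(x_{k+1})^3\le12A^2D_{k'} .\tag{4.10}$$

The map $k\mapsto k'$ is injective. Summing (4.9) and (4.10) and applying Lemma 2.6 proves (4.8).

Each successful iteration that ends at a point violating one of the tolerances contributes more than $\min(\epsilon_1^{3/2},\epsilon_2^3)$ to (4.8). This gives the bound on $S_N$. The bound on $U_N$ is (4.6). □

The right sides of (4.9) and (4.10) are computed by the algorithm, so the tolerances can be certified without knowing $H$. In Euclidean terms, the theorem gives the following.

COROLLARY 4.8. *Let Assumption 4.1 hold, let $\epsilon>0$, and put $\Lambda=\|\sum_iH_iP_i\|$. After at most $1+C_0F\sqrt\Lambda\,\epsilon^{-3/2}$ successful iterations, Algorithm 4.6 reaches a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{\Lambda\epsilon}\,I$.*

*Proof.* We have $\|v\|_H^3\le\|v\|\sum_iH_i\|P_iv\|^2\le\Lambda\|v\|^3$. Hence $\|g\|\le\Lambda^{1/3}\|g\|_H^*$ and $\nabla^2f\succeq-\Lambda^{2/3}\lambda_HI$. Take $\epsilon_1=\Lambda^{-1/3}\epsilon$ and $\epsilon_2=\epsilon_1^{1/2}$. □

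For coordinate subspaces, $\Lambda$ is the largest sum of the $H_i$ over the elements that use any one variable.

The term $F\epsilon_1^{-3/2}$ in the total iteration count cannot be improved in general. Carmon, Duchi, Hinder and Sidford [1] prove that there is an absolute constant $c>0$ with the following property. In sufficiently high dimension, every deterministic algorithm needs at least $cF\sqrt H\epsilon^{-3/2}$ queries to find a point with $\|\nabla f\|\le\epsilon$, for some $f$ with gap at most $F$ and $H$-Lipschitz Hessian. For $p=1$ we have $\|g\|_H^*=H^{-1/3}\|g\|$, so their bound reads $cF\epsilon_1^{-3/2}$. We do not know whether the sum over the elements in the bound on $U_N$ is necessary.

We end with the comparison announced in the introduction.

PROPOSITION 4.9. *Let $n=p$, $x_0=0$ and $f_j(x)=a_j(1+\cos x^j)$, where $x^j$ is the $j$th coordinate, $R_j$ is the $j$th axis, and the $a_j\in[1,2]$ are distinct.*

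*(a) Suppose that each nonzero step of a method solves $(\nabla^2f(x_k)+\alpha_kI)s=-g_k$ for some scalar $\alpha_k$. Then the method needs at least $p/2$ iterations to reach $f\le f(x_0)/4$.*

*(b) With $\sigma_j=A$ for all $j$, every iteration of Algorithm 4.6 is successful and satisfies*

$$f(x_{k+1})\le\Big(1-\frac{\mu\kappa}{120A^2}\Big)f(x_k).$$

Part (a) covers exact steps for a spherical trust region with any radii, and for Euclidean cubic regularization with any weights.

*Proof.* (a) If $x_k^j=0$, the $j$th equation reads $(\alpha_k-a_j)s^j=0$. So at most one coordinate leaves zero in each iteration, and $f(x_k)\ge2(p-k)$. The claim follows because $f(x_0)/4\le p$.

(b) The bounds (4.1) hold with $2$ in place of $H_j$. A weight could therefore be doubled only if it were below $A/3$ or below $1$. Hence all weights stay equal to $A$, and all iterations are successful.

We now bound $\Psi_{(2,\dots,2)}$ from below, one coordinate at a time. Let $\theta\in[0,\pi]$ be the distance from $x^j$ to a nearest odd multiple of $\pi$, so that $f_j=a_j(1-\cos\theta)\le\theta^2$. Move toward that multiple by $t=\theta/(2\pi)\le\frac12$. The model decreases by

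$$a_j\big(t\sin\theta-\tfrac12t^2\cos\theta\big)\ge\tfrac12t^2 .$$

For $\theta\le\pi/2$, this holds because $\sin\theta\ge t$. For $\theta>\pi/2$, it holds because $t\ge t^2/2$ and $\sin\theta+|\cos\theta|\ge1$.

The cubic term is $\frac23t^3\le\frac13t^2$, which leaves at least $t^2/6\ge f_j/240$. Summing over $j$ gives $\Psi_{(2,\dots,2)}\ge f/240$. By (4.2) and Lemma 4.2(a), $D_k\ge f(x_k)/(120A^2)$. The result follows from $\delta f_k\ge\mu\kappa D_k$. □

## REFERENCES

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[2] X. Chen and Ph. L. Toint, *High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms*, arXiv:1902.10767, 2019.

[3] X. Chen, Ph. L. Toint, and H. Wang, *Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity*, arXiv:1704.06919, 2017.

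[4] A. R. Conn, N. Gould, A. Sartenaer, and Ph. L. Toint, *Convergence properties of minimization algorithms for convex constraints using a structured trust region*, SIAM J. Optim., 6 (1996), pp. 1059–1086.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] J. Fan and Y. Yuan, *A new trust region algorithm with trust region radius converging to zero*, in Proc. 5th International Conference on Optimization: Techniques and Applications, Hong Kong, 2001.

[7] S. Gratton and Ph. L. Toint, *Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature*, arXiv:2105.07765, 2021.

[8] G. Kindler, A. Naor, and G. Schechtman, *The UGC hardness threshold of the $L_p$ Grothendieck problem*, Math. Oper. Res., 35 (2010), pp. 267–283.

[9] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, arXiv:2306.02527, 2023.

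[10] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

[11] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[12] R. Podorozhny, *Blockwise stabilized adaptive cubic regularization with subsolvers via recurrence*, arXiv:2608.22129, 2026.

[13] M. J. D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Program., 29 (1984), pp. 297–303.

[14] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.

[15] J. Shahabuddin, *A gradient-dependent trust region algorithm for the minimization of unconstrained nonlinear partially separable functions*, IBM Research Report RI02002, IBM India Research Lab, New Delhi.
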